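# THE COST OF CHOOSING INDEPENDENT CONSTRAINTS AFTER SEEING THE DATA: A DIMENSION-FREE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** A data set can be explained by adding constraints to a null model and recomputing the p-value of one global test statistic. The set $I$ of constraints is chosen after seeing the data, so its p-value $p(I)$ need not be valid. The Bonferroni correction charges a factor of about $\binom nk$ for choosing $k$ constraints out of $n$. We show that no dependence on $n$ is needed if the statistic is fixed and the constraints are mutually independent under the null hypothesis. For every fixed $\rho\in(0,1)$, the minimum of $\rho^{-|I|}p(I)^{1-\rho}$ over *all* sets $I$ is a valid p-value. Consequently, for $1\le k\le L=\log(1/\beta)$, the probability that some set of at most $k$ constraints gives $p(I)\le\beta$ is at most $\beta(eL/k)^k$. This is optimal within a factor of $e\sqrt k$. The worst case is exactly $\beta(1+L)$ for $k=1$, and it is $(1+o(1))\beta L^k/k!$ for fixed $k$ as $\beta\to0$. Similar bounds hold for dependent constraints that satisfy an entropy inequality, which covers permutation tests.

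**Keywords:** Hypothesis testing, randomization, post-selection inference, maximal inequality, set-pair systems.

## 1 INTRODUCTION

A basic difficulty in exploratory data analysis is that the same data are used to choose a hypothesis and to test it. We study this difficulty when the hypothesis is a null model with added constraints.

Lijffijt, Papapetrou, Vuokko and Puolamäki [12] proposed to explain a data set by constraining the null model until the data are no longer significant. One test statistic is computed from the whole data, and each set $I$ of constraints gives it a conditional p-value $p(I)$. They name two obstacles to significance testing of patterns, multiple testing and redundancy, and they address the second.

The first obstacle also arises within their framework, because a constraint can lower the p-value as well as raise it. For example, suppose that an analyst holds a few observations fixed, which for a sum statistic is the same as discarding them. If the null hypothesis is true and the analyst may choose any $k$ observations, how small can the p-value become?

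The standard answer is a union bound over all choices. It grows without limit with the number of candidates, and it cannot be improved if each choice has its own test statistic. We show that the use of a *single* statistic changes the answer completely.

Our contributions are:

- a correction that is valid for all sets of independent constraints at once, for any fixed statistic and any selection rule, and that does not involve the number of candidates (Theorem 10),
- the worst-case error probability for $k$ independent constraints: exactly for $k=1$, asymptotically for every fixed $k$, and within a factor of $e\sqrt k$ whenever $k\le\log(1/\beta)$ (Theorems 12 and 15),
- extensions to dependent constraints, including permutation tests and itemset frequencies in matrices with independent columns, and
- examples showing that the assumptions on the statistic and on the dependence cannot be dropped.

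Section 2 describes the results informally, and Section 3 reviews earlier work. Section 4 contains the definitions and the main proofs. Applications are given in Section 5.

## 2 FRAMEWORK

Consider a year of daily temperatures, which are independent under the null model. The test statistic is the total absolute deviation from the daily means. Suppose that the year is not significant. We then notice one unusually ordinary day, fix its temperature, and obtain a p-value of $0.004$.

There were 366 ways to fix at most one day, so the Bonferroni correction leaves no evidence. By our results, the corrected p-value is $0.004\,(1+\log 250)\approx0.026$. The same correction applies to hourly measurements and to any other fixed statistic. Table 1 gives the corresponding thresholds for larger sets.

Table 1: Thresholds for $p(I)$ at overall level $0.05$, when at most $k$ independent constraints are chosen after seeing the data.

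| | $k=1$ | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|---|
| Bonferroni, $n=1000$ | $5.0\cdot10^{-5}$ | $1.0\cdot10^{-7}$ | $3.0\cdot10^{-10}$ | $6.0\cdot10^{-15}$ |
| Valid for every $n$ | $8.7\cdot10^{-3}$ | $4.5\cdot10^{-4}$ | $7.9\cdot10^{-5}$ | $3.2\cdot10^{-6}$ |
| Invalid in some model | $8.8\cdot10^{-3}$ | $1.9\cdot10^{-3}$ | $4.3\cdot10^{-4}$ | $2.8\cdot10^{-5}$ |

The proof has three steps. First, the test statistic orders the samples that can be made significant, and we use this order to divide them into pieces. Second, we reveal a random subset of the constraints and show that at most one piece can be recognized from it. Third, an entropy inequality shows that each piece is recognized with substantial probability. The total probability of the pieces must therefore be small.

## 3 RELATED WORK

The p-values $p(I)$ were introduced in [12] and studied further in [11], where the subject is the complexity of maximizing them. Hanhijärvi et al. [9] add constraints iteratively, based on the p-values of individual patterns. Neither approach accounts for the choice of the constraints when $p(I)$ is interpreted.

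Several general methods exist for inference after selection. Simultaneous inference [1] allows any selection rule, but its correction grows with the number of candidates. Conditional methods have been developed for model paths [7] and for outlier removal [5], and they require a specified selection rule. Methods based on max-information [15] restrict how strongly the selection may depend on the data. Broderick et al. [3] measure how much a conclusion can change when a few observations are dropped. We are not aware of an earlier correction that allows an arbitrary statistic and selection rule and is free of the number of candidates.

The closest mathematical result is the decision list compression theorem of Lovett, Wu and Zhang [13]. Our Lemma 9 follows their plan of counting rules under a random restriction and then bounding the contribution of each rule from below. For uniformly random bits, their theorem combined with our Lemma 6 gives the bound $\beta(2+L/k)^{O(k)}$. Their proof uses hypercontractivity, whose constants depend on the distribution. Ours applies to all product distributions and gives the correct exponent, which also sharpens their theorem (Section 5.5).

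Our counting step is a form of Tuza's argument for set-pair systems [16]. The entropy step is Shearer's inequality [6], extended to dependent variables by a chain-rule argument of the kind used for spin systems [2]. The sharp constant uses the skew Bollobás theorem [8, 10] and a sequential coupling in the style of Marton [14].

## 4 THEORY

We give the definitions and an example (Sections 4.1–4.3), prove the upper bound (Section 4.4), and then study its sharpness (Sections 4.5 and 4.6).

### 4.1 Formal Definitions

Let $\Omega$ be a finite sample space, and let the null hypothesis be a distribution $\Pr$ that is positive on $\Omega$. Fix a test statistic $T:\Omega\to\mathbb R$.

There are $n$ candidate constraints. Constraint $j\in[n]$ is given by a function $Z_j$ on $\Omega$, and it requires $Z_j$ to keep its observed value. For $I\subseteq[n]$ write $Z_I=(Z_j)_{j\in I}$. The sets
$$C_I(\omega)=\{\omega'\in\Omega\mid Z_I(\omega')=Z_I(\omega)\}$$
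are the *cells* of $I$. The only cell of $\emptyset$ is $\Omega$. As in [12], the p-value of the sample $\omega$ under the constraints $I$ is
$$p(I)=p_\omega(I)=\Pr\big(T\ge T(\omega)\mid C_I(\omega)\big).\tag{1}$$

We regard $p(I)$ as a random variable, with $\omega$ drawn from the null. A random variable $P$ is a *valid p-value* if $\Pr(P\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.

Logarithms are natural. Throughout, $\beta\in(0,1)$ and $L=\log(1/\beta)$. A *$\rho$-random* subset contains each element independently with probability $\rho$. For distributions $\nu,\mu$ on $\Omega$, let $D(\nu\|\mu)$ be the Kullback–Leibler divergence, and let $D_J(\nu\|\mu)$ be the divergence between the laws of $Z_J$ under $\nu$ and $\mu$.

We call the constraints *independent* if $Z_1,\dots,Z_n$ are mutually independent under the null. Unlike the notion of independence in [12], this is not a pairwise condition and does not involve $T$. Dependence is measured as follows.

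**Definition 1** *Let $\eta\ge1$. The constraints are* $\eta$-subadditive *if*
$$\sum_{j=1}^n D_{\{j\}}(\nu\|\mu)\le\eta\,D(\nu\|\mu)$$
*whenever $\mu$ is the null distribution conditioned on a cell and $\nu$ is a distribution on that cell.*

**Lemma 2** *If the constraints can be split into mutually independent groups of size at most $\eta$, they are $\eta$-subadditive. In particular, independent constraints are $1$-subadditive.*

**Proof** The groups remain independent within every cell. Relative to a product measure, the divergences of the marginals sum to at most the joint divergence. Hence $\sum_G D_G(\nu\|\mu)\le D(\nu\|\mu)$, where $G$ runs over the groups. Finally, $D_{\{j\}}\le D_G$ for $j\in G$. ∎

### 4.2 Example

Let $Z_1,\dots,Z_n$ be independent bits, each equal to one with probability $q$, where $(1-q)^{n-k}=\beta$. Let $T=-\sum_jZ_j$. If the sample has at most $k$ ones, choose a set $I$ of size $k$ that contains all of them. Then $p(I)$ is the probability of having no ones outside $I$, which is $\beta$.

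As $n\to\infty$, the number of ones converges to a Poisson variable with mean $L$. The probability of having at most $k$ ones therefore tends to
$$F_k(\beta)=\beta\sum_{j=0}^k\frac{L^j}{j!}.\tag{2}$$
This is also the probability that a product of $k+1$ independent uniform variables is at most $\beta$. Some correction is thus necessary, and we will see that this example is close to the worst case.

### 4.3 Problem Definitions

We consider two versions of the problem.

**Problem 3 Correction Problem.** *Find a function of $p(I)$ and $|I|$, not depending on $n$, whose minimum over all $I\subseteq[n]$ is a valid p-value.*

**Problem 4 Worst Case Problem.** *Determine*
$$A_k(\beta)=\sup\ \Pr\Big(\min_{|I|\le k}p(I)\le\beta\Big),$$
*where the supremum is over all $n$, all finite null models with $n$ independent constraints, and all test statistics.*

### 4.4 A Valid p-value for All Sets of Constraints

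In this section we solve Problem 3.

**Definition 5** *A* peeling *is a finite sequence of triples $(I_s,C_s,R_s)$, where $C_s$ is a cell of $I_s$ and $R_s$ is a nonempty subset of $C_s\setminus(C_1\cup\dots\cup C_{s-1})$. We write*
$$\beta_s=\Pr(R_s\mid C_s),\qquad\mu_s=\Pr(\,\cdot\mid C_s),\qquad\nu_s=\Pr(\,\cdot\mid R_s).$$

Notice that $D(\nu_s\|\mu_s)=\log(1/\beta_s)$. The next lemma is the only place where we use that the statistic is the same for all $I$.

**Lemma 6** *Let $\mathcal I$ be a family of subsets of $[n]$ with thresholds $b_I$, and let*
$$E=\{\omega\mid p_\omega(I)\le b_I\text{ for some }I\in\mathcal I\}.$$
*There is a peeling whose sets $R_s$ partition $E$, with $I_s\in\mathcal I$ and $\beta_s\le b_{I_s}$ for all $s$.*

**Proof** Suppose that $C_1,\dots,C_{s-1}$ have been chosen and do not cover $E$. Among the uncovered samples of $E$, take one, $\omega$, with the smallest value of $T$. Choose $I_s\in\mathcal I$ with $p_\omega(I_s)\le b_{I_s}$. Let $C_s=C_{I_s}(\omega)$, and let $R_s$ be the previously uncovered part of $E\cap C_s$.

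Then $\omega\in R_s$, and all samples of $R_s$ have $T\ge T(\omega)$. By Equation (1), $\beta_s\le p_\omega(I_s)\le b_{I_s}$. ∎

Given a peeling, a set $J\subseteq[n]$ and a sample $\omega$, we say that $(J,\omega)$ *sees* $s$ if $I_s\subseteq J$ and $Z_J(\omega)=Z_J(\omega')$ for some $\omega'\in R_s$. This implies that $\omega\in C_s$.

**Lemma 7** *Every pair $(J,\omega)$ sees at most one index. If $J\supseteq I_s$ is fixed and $\omega$ is drawn from the null, then $(J,\omega)$ sees $s$ with probability at least $\Pr(C_s)\exp(-D_J(\nu_s\|\mu_s))$.*

**Proof** Suppose that both $r$ and $s$ are seen, where $r<s$, and take $\omega'\in R_s$ with $Z_J(\omega')=Z_J(\omega)$. Since $I_r\subseteq J$ and $\omega\in C_r$, we get $\omega'\in C_r$. This contradicts Definition 5.

For the second claim, let $S$ be the set of values of $Z_J$ on $R_s$. The probability in question is $\Pr(C_s)\,\mu_s(Z_J\in S)$. By Jensen's inequality,
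$$-D_J(\nu_s\|\mu_s)=\sum_{z\in S}\nu_s(Z_J=z)\log\frac{\mu_s(Z_J=z)}{\nu_s(Z_J=z)}\le\log\mu_s(Z_J\in S).\qquad∎$$

**Lemma 8** *Let the constraints be $\eta$-subadditive, let $\mu$ be the null conditioned on a cell of $I$, and let $\nu$ be a distribution on that cell. Let $J$ be the union of $I$ and a $\rho$-random subset of $[n]\setminus I$. Then*
$$\mathbb E\,D_J(\nu\|\mu)\le\big(1-(1-\rho)^\eta\big)D(\nu\|\mu).$$

**Proof** For $J\supseteq I$ put $h(J)=D(\nu\|\mu)-D_J(\nu\|\mu)$. Let $\nu^z$ and $\mu^z$ denote the two distributions conditioned on $Z_J=z$. By the chain rule,
$$h(J)=\mathbb E_z\,D(\nu^z\|\mu^z),\qquad h(J)-h(J\cup\{j\})=\mathbb E_z\,D_{\{j\}}(\nu^z\|\mu^z),$$
where $z$ has the law of $Z_J$ under $\nu$. Each $\mu^z$ is the null conditioned on a cell, so Definition 1 gives
$$\sum_{j\notin J}\big(h(J)-h(J\cup\{j\})\big)\le\eta\,h(J).$$

The expectation $H(\rho)=\mathbb E\,h(J)$ is a polynomial in $\rho$, and
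$$H'(\rho)=-\frac1{1-\rho}\,\mathbb E\sum_{j\notin J}\big(h(J)-h(J\cup\{j\})\big)\ge-\frac{\eta\,H(\rho)}{1-\rho}.$$
Hence $H(\rho)(1-\rho)^{-\eta}$ is nondecreasing. Since $Z_I$ is constant on the cell, $H(0)=D(\nu\|\mu)$, and the claim follows. ∎

**Lemma 9** *Let the constraints be $\eta$-subadditive, $\rho\in(0,1)$ and $\gamma=(1-\rho)^\eta$. Every peeling satisfies*
$$\sum_s\rho^{|I_s|}\Pr(C_s)\,\beta_s^{1-\gamma}\le1.\tag{3}$$

**Proof** Let $J$ be a $\rho$-random subset of $[n]$, and draw $\omega$ independently from the null. The event $I_s\subseteq J$ has probability $\rho^{|I_s|}$. Conditionally on it, Lemma 7, Jensen's inequality and Lemma 8 show that $s$ is seen with probability at least
$$\Pr(C_s)\exp\big(-(1-\gamma)\log(1/\beta_s)\big)=\Pr(C_s)\,\beta_s^{1-\gamma}.$$
By Lemma 7, these events are disjoint for different $s$. ∎

**Theorem 10** *Let the constraints be $\eta$-subadditive. For every fixed test statistic and every fixed $\rho\in(0,1)$,*
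$$\min_{I\subseteq[n]}\ \rho^{-|I|}\,p(I)^{(1-\rho)^\eta}$$
*is a valid p-value. For independent constraints the exponent is $1-\rho$.*

**Proof** Let $\gamma=(1-\rho)^\eta$, and let $E$ be the event that the minimum is at most $\alpha$. Apply Lemma 6 to all subsets of $[n]$, with $b_I=(\alpha\rho^{|I|})^{1/\gamma}$. Then $\beta_s^\gamma\le\alpha\rho^{|I_s|}$, and Equation (3) gives
$$\Pr(E)=\sum_s\Pr(C_s)\,\beta_s\le\alpha\sum_s\rho^{|I_s|}\Pr(C_s)\,\beta_s^{1-\gamma}\le\alpha.\qquad∎$$

For example, with independent constraints one may report $2^{|I|}\sqrt{p(I)}$, however $I$ was found. The minimum need not be computed, since its validity implies that of any selected term. If a bound on $|I|$ is fixed in advance, we can optimize $\rho$.

**Corollary 11** *If the constraints are $\eta$-subadditive and $1\le k\le\eta L$, then*
$$\Pr\Big(\min_{|I|\le k}p(I)\le\beta\Big)\le\beta\Big(\frac{e\eta L}{k}\Big)^k.$$

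**Proof** By Theorem 10 and the inequality $(1-\rho)^\eta\ge1-\eta\rho$, the probability is at most $\rho^{-k}\beta^{1-\eta\rho}$. If $k<\eta L$, take $\rho=k/(\eta L)$. If $k=\eta L$, the stated bound is at least one. ∎

### 4.5 The Worst Case for Independent Constraints

We now turn to Problem 4.

**Theorem 12** *For every $\beta\in(0,1)$ we have $A_1(\beta)=\beta(1+L)$. For $1\le k\le L$,*
$$F_k(\beta)\le A_k(\beta)\le\beta(eL/k)^k\le e\sqrt k\,F_k(\beta).$$

**Proof** Section 4.2 shows that $A_k(\beta)\ge F_k(\beta)$ for all $k$ and $\beta$. The remaining displayed inequalities follow from Corollary 11 and $k!\le e\sqrt k\,(k/e)^k$.

For $k=1$, apply Lemma 6 to the sets of size at most one, with threshold $\beta$. Let $K_s=\Omega\setminus(C_1\cup\dots\cup C_s)$ and $u_s=\Pr(K_s)$, so that $u_0=1$. An index with $I_s=\emptyset$ can only be the last one. Hence $K_{s-1}$ has the form $\bigcap_j\{Z_j\notin S_j\}$.

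If $C_s=\{Z_i=a\}$, then $a\notin S_i$ because $R_s$ is nonempty. By independence,
$$u_{s-1}-u_s=\Pr(C_s)\prod_{j\ne i}\Pr(Z_j\notin S_j)\ge\Pr(C_s)\,u_{s-1}.$$
The inequality $u_{s-1}-u_s\ge\Pr(C_s)\,u_{s-1}$ also holds if $C_s=\Omega$. Therefore
$$\Pr(R_s)\le\min\{u_{s-1}-u_s,\ \beta\Pr(C_s)\}\le\int_{u_s}^{u_{s-1}}\min\{1,\beta/u\}\,du.$$
Summing over $s$ gives at most $\int_0^1\min\{1,\beta/u\}\,du=\beta(1+L)$. ∎

To obtain the sharp constant for larger $k$, we allow a piece to be recognized with some errors. Several pieces may then be recognized at once, and their number is controlled by the following known result.

**Theorem 13 (Frankl [8], Kalai [10])** *Let $I_1,\dots,I_t$ be sets of size at most $k$, and let $B_1,\dots,B_t$ be sets of size at most $\ell$. If $I_s\cap B_s=\emptyset$ for all $s$, and $I_r\cap B_s\ne\emptyset$ whenever $r<s$, then $t\le\binom{k+\ell}{k}$.*

The number of errors is controlled by a coupling.

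**Lemma 14** *For every $\delta\in(0,1)$ there is $\Lambda_0$ such that the following holds for all $\Lambda\ge\Lambda_0$. Let the constraints be independent, let $\Pr(R)\ge e^{-\Lambda}$, and put $\rho=\Lambda^{-1/2}$. Let $J$ be $\rho$-random, and draw $\omega$ independently from the null. With probability at least $1-\delta$, there is $\omega'\in R$ such that $Z_j(\omega')\ne Z_j(\omega)$ for at most $(1+\delta)\sqrt\Lambda$ indices $j\in J$.*

**Proof** Let $\pi_j$ be the law of $Z_j$, and let $Y=(Y_1,\dots,Y_n)$ have the law of $Z_{[n]}$ given $R$. Let $g_j$ be the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$, relative to $\pi_j$. Then
$$\prod_jg_j(Y_j)\le e^\Lambda.\tag{4}$$

Put $X_j=Z_j(\omega)$ if $j\in J$, and $X_j=*$ otherwise. The $X_j$ are independent, and $X_j$ takes a value $a\ne*$ with probability $\rho\pi_j(a)$. The event in the lemma depends only on $X$.

We generate the pairs $(X_j,Y_j)$ one at a time. Given the past, set $X_j=Y_j=a$ with probability $\pi_j(a)\min\{\rho,g_j(a)\}$, and couple the remaining masses arbitrarily. Both sequences then have the correct laws.

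Call $j$ an *error* if $X_j\notin\{*,Y_j\}$, and let $N$ be the number of errors. Since $Y$ is the value of $Z_{[n]}$ at some sample of $R$, it suffices to bound $N$. The conditional probability of an error at $j$ is at most
$$m_j=\sum_a\pi_j(a)\,(\rho-g_j(a))_+\le\frac{\rho\,h_j}{(1-\sqrt\rho)^2},\qquad\text{where }h_j=\sum_a\pi_j(a)\Big(1-\sqrt{g_j(a)}\Big)^2.$$

Given the past, $g_j(Y_j)^{-1/2}$ has expectation $1-h_j/2\le e^{-h_j/2}$. Hence $\prod_jg_j(Y_j)^{-1/2}e^{h_j/2}$ has expectation at most one. Equation (4) now gives
$$\mathbb E\exp\Big(\tfrac12\sum_jh_j\Big)\le e^{\Lambda/2}.$$
By Markov's inequality, $\sum_jh_j\le\Lambda+2\sqrt\Lambda$ except with probability $e^{-\sqrt\Lambda}$. In that case
$$\sum_jm_j\le m:=\frac{\rho(\Lambda+2\sqrt\Lambda)}{(1-\sqrt\rho)^2}=(1+o(1))\sqrt\Lambda.$$

Similarly, $(1+\delta)^N\exp(-\delta\sum_jm_j)$ has expectation at most one. Therefore
$$\Pr\big(N>(1+\delta)\sqrt\Lambda\big)\le e^{-\sqrt\Lambda}+\exp\Big(\delta m-(1+\delta)\log(1+\delta)\sqrt\Lambda\Big).$$
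The right side depends only on $\delta$ and $\Lambda$. It tends to zero as $\Lambda\to\infty$, because $(1+\delta)\log(1+\delta)>\delta$. ∎

**Theorem 15** *For every fixed $k\ge1$, as $\beta\to0$,*
$$A_k(\beta)=(1+o(1))\,\frac{\beta\,(\log(1/\beta))^k}{k!}.$$

**Proof** The lower bound follows from Equation (2). For the upper bound, apply Lemma 6 to the sets of size at most $k$, with threshold $\beta$. All estimates below are uniform in the model and the statistic.

By Equation (3) with $\eta=1$ and $\rho=1/L$, the pieces $R_s$ with $|I_s|\le j$ and $\beta_s\le b$ have total probability at most $L^jb^{1-1/L}$. Use this with $(j,b)=(k-1,\beta)$ and with $(j,b)=(k,\beta/L)$. It follows that the pieces with $|I_s|<k$ or $\beta_s\le\beta/L$ contribute $O(\beta L^{k-1})$.

Let $\mathcal S$ be the set of remaining indices. For $s\in\mathcal S$ we have $|I_s|=k$ and $\beta_s\ge e^{-\Lambda}$, where $\Lambda=L+\log L$. Fix $\delta\in(0,1)$, and put $\rho=\Lambda^{-1/2}$ and $\ell=\lfloor(1+\delta)\sqrt\Lambda\rfloor$. Draw a $\rho$-random set $J$ and an independent sample $\omega$.

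Call $s\in\mathcal S$ *nearly seen* if $I_s\subseteq J$, $\omega\in C_s$, and there is $\omega_s\in R_s$ for which the set
$$B_s=\{j\in J\mid Z_j(\omega_s)\ne Z_j(\omega)\}$$
has at most $\ell$ elements. The constraints outside $I_s$ are independent under $\mu_s$. For small $\beta$, Lemma 14 therefore shows that $s$ is nearly seen with probability at least $(1-\delta)\rho^k\Pr(C_s)$.

Consider the nearly seen indices in increasing order. We have $I_s\cap B_s=\emptyset$, since $\omega$ and $\omega_s$ both lie in $C_s$. If $r<s$ and $I_r\cap B_s=\emptyset$, then $\omega_s$ agrees with $\omega$ on $I_r$. Thus $\omega_s\in C_r$, which is impossible. By Theorem 13, at most $\binom{k+\ell}k$ indices are nearly seen. Taking expectations gives
$$\sum_{s\in\mathcal S}\Pr(R_s)\le\beta\sum_{s\in\mathcal S}\Pr(C_s)\le\frac{\beta\,(k+\ell)^k}{(1-\delta)\,\rho^k\,k!}=\frac{(1+\delta+o(1))^k}{1-\delta}\cdot\frac{\beta L^k}{k!}.$$
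Since $\delta$ is arbitrary, the theorem follows. ∎

### 4.6 Necessity of the Assumptions

The statistic must not vary freely with $I$, and the factor $\eta^k$ in Corollary 11 cannot be removed.

**Proposition 16** *(a) If the statistic may depend on $I$, there are independent constraints for which $\min_{|I|=k}p(I)\le1/\binom nk$ holds for every sample.*

*(b) Fix integers $\eta,k\ge1$ and let $\beta\to0$. There are $\eta$-subadditive constraints and a fixed statistic for which*
$$\Pr\Big(\min_{|I|\le k}p(I)\le\beta\Big)\ge(1-o(1))\,\frac{\beta(\eta L)^k}{k!}.$$

**Proof** For (a), include in the sample a uniformly random $k$-subset $U$ of $[n]$, independent of the constraints. Test $I$ with the indicator of $U=I$. Then $p(U)=1/\binom nk$.

For (b), put $\delta=1/L$ and $\lambda=(L-k\log L)/(1+\eta\delta)$, and take $M$ independent blocks. A block is *broken* with probability $\lambda/M$, is in each of the states $1,\dots,\eta$ with probability $\delta\lambda/M$, and is *clean* otherwise. For each block and each $a\in[\eta]$, introduce the indicator that the block is broken or in state $a$. These constraints are $\eta$-subadditive by Lemma 2. Let $T=-M-1$ if some block is broken, and otherwise let $-T$ be the number of blocks that are not clean.

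Suppose that exactly $k$ blocks are in numbered states and all others are clean. Let $I$ consist of the $k$ constraints whose value is one. As $M\to\infty$,
$$p(I)=\Big(\frac{\delta}{1+\delta}\Big)^k\Big(1-\frac{(1+\eta\delta)\lambda}{M}\Big)^{M-k}\longrightarrow\frac{\beta}{(1+\delta)^k}<\beta.$$
The probability of such a sample tends to $e^{-(1+\eta\delta)\lambda}(\eta\delta\lambda)^k/k!=\beta(\eta\lambda)^k/k!$. Finally, $\lambda=(1-o(1))L$. ∎

### 4.7 Relation to Sampling

In practice $p(I)$ is estimated from $M$ samples of the constrained null. If $N$ of them have a statistic at least as large as the observed one, the empirical p-value is $\hat p=(1+N)/(1+M)$. This requires no further correction, provided that the samples are drawn after $I$ has been chosen.

**Proposition 17** *Let $G$ be concave and nondecreasing on $[0,1]$, with $\Pr(\min_{|I|\le k}p(I)\le b)\le G(b)$ for all $b$. Choose $I$ with $|I|\le k$ by any rule, and compute $\hat p$ from fresh independent samples of the constrained null. Then $\Pr(\hat p\le\beta)\le G(\beta)$.*

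**Proof** We may write $N=|\{i\mid U_i\le p(I)\}|$, where $U_1,\dots,U_M$ are independent uniform variables that are independent of the data and of $I$. Let $r=\lfloor\beta(M+1)\rfloor$. If $r=0$, the event is empty. Otherwise $\hat p\le\beta$ holds exactly when $p(I)$ is less than the order statistic $U_{(r)}$. Hence
$$\Pr(\hat p\le\beta)\le\mathbb E\,G(U_{(r)})\le G\Big(\frac r{M+1}\Big)\le G(\beta).\qquad∎$$

The proposition applies to $G(b)=\rho^{-k}b^{(1-\rho)^\eta}$, and hence to the bound of Corollary 11. For independent constraints and $k=1$, it also applies to $G(b)=b(1+\log(1/b))$.

## 5 APPLICATIONS

We apply the results to the search for explanations and to three kinds of data. The last subsection gives a consequence outside statistics.

### 5.1 Explanations

**Problem Setting.** Suppose that the data come from a distribution $Q$ for which $Q(\omega)/\Pr(\omega)$ is a function of $Z_{I^*}(\omega)$. The unknown set $I^*$ then accounts for the entire deviation from the null. A search for an explanation should not reject any set that contains $I^*$.

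**Corollary 18** *Let the constraints be $\eta$-subadditive, and fix $\rho,\alpha\in(0,1)$. With $Q$-probability at least $1-\alpha$, every $I\supseteq I^*$ satisfies*
$$\rho^{-|I\setminus I^*|}\,p(I)^{(1-\rho)^\eta}>\alpha.$$

**Proof** Conditionally on a cell of $I^*$, the distributions $Q$ and $\Pr$ coincide. Apply Theorem 10 within that cell to the remaining constraints, which are again $\eta$-subadditive. ∎

Thus the rule that rejects $I$ when $\rho^{-|I|}p(I)^{(1-\rho)^\eta}\le\alpha$ has family-wise error at most $\alpha$ over the supersets of $I^*$. The sets may be proposed by a greedy algorithm, by exhaustive search, or by a person looking at the data.

### 5.2 Time Series

**Problem Setting.** As in the temperature model of [12], the observations $Z_1,\dots,Z_n$ are independent under the null, and a constraint fixes one of them. The observations are real valued, so we first remove the assumption that $\Omega$ is finite.

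**Proposition 19** *Theorem 10 and Corollary 11 with $\eta=1$, and the bound $\beta(1+L)$ for $k=1$, hold for independent real-valued observations and any measurable statistic of them.*

**Proof** Round $T$ down to finite grids that become dense in $\mathbb R$. The p-values of the rounded statistics converge to $p(I)$, because $t\mapsto\Pr(T\ge t\mid Z_I)$ is left-continuous.

A statistic with finite range can be approximated in probability by statistics with the same range that depend on each $Z_j$ only through a finite partition. Their conditional tail probabilities converge in mean. Hence the finitely many variables $p(I)$ are limits in probability of p-values of finite models with independent constraints. The bounds are continuous in the level, so they pass to the limit. ∎

If $T=\sum_ja_j(Z_j)$, then $p(I)$ is the ordinary p-value of the sum after the observations in $I$ have been deleted. The bounds therefore cover any deletion of outliers after seeing the data. They require neither identical distributions nor moment conditions.

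### 5.3 Permutation Tests

**Problem Setting.** The null hypothesis assigns a fixed multiset of labels to $n$ units uniformly at random, and $Z_j$ is the label of unit $j$. For $T=\sum_ja_j(Z_j)$, the value $p(I)$ is the permutation p-value after deleting the units in $I$, with the scores $a_j$ unchanged. An example is the one-sided test for a difference of two means.

**Corollary 20** *These constraints are $2$-subadditive. For any fixed statistic and $1\le k\le2L$,*
$$\Pr\Big(\min_{|I|\le k}p(I)\le\beta\Big)\le\beta(2eL/k)^k.$$

**Proof** Within a cell, the remaining labels are again arranged uniformly. It therefore suffices to check Definition 1 for $\mu=\Pr$.

Carlen, Lieb and Loss [4] proved that, for a uniformly random permutation $\sigma$ of $[n]$ and nonnegative functions $f_j$,
$$\mathbb E\prod_jf_j(\sigma(j))\le\prod_j\big(\mathbb E f_j(\sigma(j))^2\big)^{1/2}.$$
Let $g_j$ be the density of the law of $Z_j$ under $\nu$ relative to its law under $\mu$. We can represent $Z_j$ as a function of $\sigma(j)$, so $\mathbb E_\mu\prod_j\sqrt{g_j(Z_j)}\le1$. The variational formula for the divergence now gives
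$$D(\nu\|\mu)\ge\mathbb E_\nu\log\prod_j\sqrt{g_j(Z_j)}=\frac12\sum_jD_{\{j\}}(\nu\|\mu).$$
The bound follows from Corollary 11. ∎

### 5.4 Binary Matrices

**Problem Setting.** The columns of a 0–1 matrix are independent under the null. For example, each column may be permuted separately, which preserves the column margins. The constraints are itemset frequencies. In this setting the number of candidates is replaced by the largest number of candidates that share an item.

**Theorem 21** *Suppose that the columns are independent, that each $Z_j$ depends on at most $d\ge1$ columns, and that each column is used by at most $\Delta\ge1$ constraints. For any fixed statistic and $k\ge1$,*
$$\Pr\Big(\min_{|I|\le k}p(I)\le\beta\Big)\le\beta\big(e\Delta(d+L/k)\big)^k.$$

**Proof** Take the peeling of Lemma 6 for the sets of size at most $k$, with threshold $\beta$. Let $J$ be $\rho$-random, where $\rho=k/(\Delta(L+dk))<1/\Delta$. Put $\kappa=\rho(1-\rho)^{d(\Delta-1)}$. Since $\Delta\rho<1$, we have $\kappa\ge\rho e^{-d\Delta\rho}$.

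Fix $s$, and let $V$ be the set of columns used by $I_s$. With probability at least $\kappa^k$, the set $J$ contains $I_s$ and no other constraint that uses a column of $V$. Condition on this event. Then $J\setminus I_s$ uses only columns outside $V$, and it uses each with probability at most $\Delta\rho$. These columns are independent under $\mu_s$.

We use Shearer's inequality in the following form. Relative to a product measure, if a random set contains each coordinate with probability at most $\theta$, then the expected divergence on that set is at most $\theta$ times the full divergence. This follows from the chain rule, since conditioning on additional earlier coordinates can only increase each term. We obtain
$$\mathbb E\,D_J(\nu_s\|\mu_s)\le\Delta\rho\log(1/\beta_s).$$

Lemma 7 and Jensen's inequality give $\sum_s\kappa^k\Pr(C_s)\beta_s^{\Delta\rho}\le1$. Hence
$$\sum_s\Pr(R_s)\le\kappa^{-k}\beta^{1-\Delta\rho}\le\beta\rho^{-k}e^{\Delta\rho(L+dk)}=\beta(e/\rho)^k.\qquad∎$$

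### 5.5 Decision Lists

**Problem Setting.** A decision list of width $w$ is a sequence of rules, each a conjunction of at most $w$ literals, followed by a default rule. The first satisfied rule determines the output. Lovett, Wu and Zhang [13] showed that keeping $(2+\log(1/\varepsilon)/w)^{O(w)}$ rules suffices to preserve the output on all but an $\varepsilon$ fraction of the inputs. Lemma 9 gives the exponent $w$.

**Corollary 22** *Let $w\ge1$ and $\varepsilon\in(0,1)$. In every decision list of width $w$ one can keep the default rule and at most $\big(2e^2(1+\log(1/\varepsilon)/w)\big)^w$ other rules, so that the output changes on at most an $\varepsilon$ fraction of the inputs.*

**Proof** Let $q_s$ be the fraction of inputs on which rule $s$ is the first satisfied rule. The rules with $q_s>0$ form a peeling with $\Pr(C_s)\ge2^{-w}$. Equation (3) with $\eta=1$ gives
$$\sum_sq_s^\rho\le M:=(2^{1-\rho}/\rho)^w.$$

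Delete the non-default rules with $q_s\le\theta$, where $\theta^{1-\rho}M=\varepsilon$. Their total weight is at most $\varepsilon$, and the output is unchanged on all other inputs. The number of remaining non-default rules is at most
$$M\theta^{-\rho}=2^w\rho^{-w/(1-\rho)}\varepsilon^{-\rho/(1-\rho)}.$$
Take $1/\rho=1+\log(1/\varepsilon)/w$. Then $\varepsilon^{-\rho/(1-\rho)}=e^w$ and $\rho^{-\rho/(1-\rho)}\le e$, which proves the bound. ∎

## 6 CONCLUSIONS AND FUTURE WORK

We have shown that a single global test statistic permits a search over any number of independent constraints at a cost that does not depend on their number. Each chosen constraint costs a factor logarithmic in the p-value. The worst case is known exactly for one constraint and asymptotically for every fixed number of constraints.

Two questions remain open. First, we have not determined $A_k(\beta)$ exactly for $k\ge2$. We conjecture that it equals $F_k(\beta)$. This would mean that $-2\log\min_{|I|\le k}p(I)$ can always be compared with a chi-squared distribution with $2k+2$ degrees of freedom. Second, our results give no useful bound for matrices in which both the row and the column margins are fixed. A bound on the constant in Definition 1 for that model would extend the correction to swap randomization.
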